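# On the worst-case precision of the mixed-model analysis of covariance in cluster-randomized trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cluster-randomized trials, mixed-model analysis of covariance (ANCOVA) can be less precise than an unadjusted analysis. We determine by how much, allowing arbitrary misspecification and any bounded, non-informative distribution of cluster sizes. We assume 1:1 randomization, simple random sampling within clusters, and a regular maximum of the expected log-likelihood. Let $\widetilde n$ be the harmonic mean cluster size, $n$ the size of each source population, and $\rho$ the largest intracluster correlation of a linear combination of the $p$ individual-level covariates. For every nondegenerate covariate distribution, the worst-case ratio of asymptotic variances, against cluster-level ANCOVA or the cluster-level unadjusted estimator, is exactly $\{1+\widetilde n\rho/(1-\rho)\}/(1-\widetilde n/n)$. The factor $1-\widetilde n/n$ drops out when individuals are conditionally independent and identically distributed within clusters. In that setting, if the population likelihood equations have only one solution, the worst case over all covariate distributions is exactly $(2\nu-1)^{2p}$, where $\nu$ is the mean cluster size. For conditionally independent individuals and equal cluster sizes, we also find the exact worst-case cost of the random intercept. It never exceeds $(1-\rho)^{-2}$.

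## 1 Introduction

A cluster-randomized trial (CRT) assigns treatment to groups but usually records outcomes and baseline covariates on individuals. The customary analysis is a linear model with a treatment term, covariate terms and a random intercept, known as mixed-model ANCOVA1. The covariates are included to gain precision. This article asks how much precision they can cost when the model is wrong.

### 1.1 Covariate adjustment in CRTs: earlier work

Under individual randomization, ANCOVA does not increase the asymptotic variance if allocation is equal, or if treatment-covariate interactions are included, as in ANCOVA2 (Tsiatis et al., 2008; Lin, 2013). The same holds for ANCOVA on cluster means. It fails for regressions on individual data from a CRT. Su and Ding (2021) showed this for ordinary least squares, and Wang et al. (2021) showed it for mixed models.

The cause is that a single slope combines the within-cluster and between-cluster regressions, which need not agree (Maddala, 1971; Mundlak, 1978; Neuhaus and Kalbfleisch, 1998). Raudenbush (1997), Klar and Darlington (2004) and Wright (2015) studied the roles of the two levels in CRTs. Pankratev (2026) and Tian et al. (2026) describe the same mismatch in switchback and two-sided experiments and propose adjustments that avoid it. Wang et al. (2022) give efficient alternatives to mixed models for CRTs.

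### 1.2 The size of the precision loss

Our starting point is Wang et al. (2021). They proved that mixed-model ANCOVA is consistent and asymptotically normal under misspecification, given regularity conditions that include a unique solution of the population likelihood equations. For equal cluster sizes, and equal allocation in the case of ANCOVA1, they ranked the methods: cluster-level ANCOVA is at least as precise as individual-level ANCOVA, which is at least as precise as mixed-model ANCOVA. For unequal sizes they found no general ordering.

These results do not limit the size of the differences, and we know of no worst-case bound for the mixed model. Classical bounds on the inefficiency of least squares (Bloomfield and Watson, 1975; Scott and Holt, 1982) assume a correct mean model. Here the mean model may be wrong, and the fitted slope and fitted variance components depend on each other.

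### 1.3 Our contributions

We work in the framework of Wang et al. (2021), adding simple random sampling within clusters. The first two results concern ANCOVA1 under equal randomization and allow unequal cluster sizes.

First, we find the exact infimum and supremum of the variance ratio between mixed-model and cluster-level ANCOVA1 (Theorem 1). The supremum depends only on the design and the covariates, and it is also the worst case against the cluster-level unadjusted estimator. No better guarantee can therefore be given from baseline information.

Second, for conditionally independent individuals, we show that uniqueness of the solution on the whole parameter space caps the loss at $(2\nu-1)^{2p}$ (Theorem 2). This constant is sharp for every $p$ and every cluster size distribution. Thus the uniqueness condition restricts the harm from misspecification, but still permits a loss exponential in the number of covariates.

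Third, assuming also equal cluster sizes, we give sharp constants for each inequality in the ranking of Wang et al. (2021), including ANCOVA2 under any allocation (Theorem 3). This yields a lower bound on the worst-case loss for every convergent estimator of a nonnegative exchangeable working correlation.

Section 2 gives the assumptions, Section 3 the results, and Section 4 some numerical values. Section 5 discusses limitations. All proofs are in the Supplementary Material.

## 2 Notation, Assumptions and Asymptotic Variances

### 2.1 General setup

There are $m$ independent and identically distributed (i.i.d.) clusters. Asymptotic variances refer to $m\to\infty$, and we omit the cluster index. A cluster has a source population of $n$ individuals with data $W_j=(Y_j(1),Y_j(0),X_j)$, where $X_j\in\mathbb R^p$. It receives treatment $A\in\{0,1\}$, and we observe $(Y_j(A),X_j)$ for $j$ in a set $\mathcal O$ of size $N$, with $2\le N\le n$. The estimand is $E\{Y_j(1)-Y_j(0)\}$.

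**Assumption 1** (Randomization and non-informative enrollment). *The $W_j$ have a common marginal distribution with finite fourth moments. The vector $(W_1,\dots,W_n)$, the set $\mathcal O$ and the treatment $A$ are independent, and $P(A=1)=\pi\in(0,1)$.*

**Assumption 2** (Simple random sampling). *Given $N$, the set $\mathcal O$ is uniformly distributed over subsets of size $N$.*

None of our estimators uses the labels $j$. By Assumption 2 we may permute them at random, so we take $W_1,\dots,W_n$ to be exchangeable. Write

$$\nu=E(N),\qquad h=E(1/N),\qquad \widetilde n=1/h .$$

We consider two nonparametric models.

- The *unrestricted model* makes no further assumption. We put $\eta=1/n$, and write $\overline V$ for the average of a variable $V_j$ over the source population. We assume $\widetilde n<n$.
- In the *hierarchical model*, $W_1,\dots,W_n$ are i.i.d. given some cluster-level variable $U$. We put $\eta=0$ and $\overline V=E(V_j\mid U)$. Here "the covariate distribution" includes the joint law with $U$, and outcomes may involve further cluster-level randomness.

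### 2.2 Variance components

Let $Z_j(a)=(Y_j(a),X_j^\top)^\top$ and define

$$\Sigma_b=\tfrac12\sum_{a=0}^1\operatorname{Cov}\{Z_1(a),Z_2(a)\},\qquad \Sigma_w=\tfrac12\sum_{a=0}^1\operatorname{Var}\{Z_1(a)\}-\Sigma_b .$$

In both models $\Sigma_b+\eta\Sigma_w$ is the average over $a$ of $\operatorname{Var}\{\overline Z(a)\}$, so it is positive semidefinite.

**Assumption 3** (Within-cluster variation). *The matrix $\Sigma_w$ is positive definite.*

Assumptions 1–3 hold throughout. Cluster-level covariates are treated in Section 3.4.

Let $\Omega_b$ and $\Omega_w$ be the covariate blocks of $\Sigma_b$ and $\Sigma_w$. Choose $u_1,\dots,u_p$ with $u_k^\top\Omega_wu_l=\delta_{kl}$ and $u_k^\top\Omega_bu_l=x_k\delta_{kl}$. We call $u_k^\top X_j$ the $k$th *canonical covariate*. Its intracluster correlation coefficient (ICC) is $\rho_k=x_k/(1+x_k)$. Put

$$\rho=\max_k\rho_k,\qquad x=\frac{\rho}{1-\rho},\qquad D=1+\widetilde n x .$$

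Then $\rho$ is the largest ICC of any linear combination of the covariates, and $x+\eta\ge0$.

For a slope $\beta\in\mathbb R^p$, let $r=(1,-\beta^\top)^\top$ and

$$S(\beta)=r^\top\Sigma_wr,\qquad T(\beta)=r^\top\Sigma_br,\qquad B=T+hS,\qquad H=\left\{E\left(\frac{N}{S+NT}\right)\right\}^{-1}.$$

Here $S$ and $T$ are the within-cluster and between-cluster components of the residual variance, and $B$ is the variance of the observed mean residual. Jensen's inequality gives

$$T+S/\nu\le H\le B\qquad\text{whenever }T\ge0. \tag{1}$$

### 2.3 Estimators and regularity conditions

Mixed-model ANCOVA1 fits

$$Y_j=\beta_0+\beta_AA+\beta^\top X_j+\gamma+\epsilon_j,\qquad \gamma\sim N(0,\tau^2),\quad \epsilon_j\sim N(0,\sigma^2)$$

by maximum likelihood and reports $\widehat\beta_A$. A *root* is a zero of the expected score with $\sigma^2>0$ and $\tau^2\ge0$.

**Definition.** A distribution is *regular* if the expected log-likelihood has a unique maximizer over $\sigma^2>0$, $\tau^2\ge0$, at which $\tau^2>0$ and the Hessian is nonsingular. It is *single-root* if it is regular and has no other root.

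Assumption 3 of Wang et al. (2021) asks for a unique root in a compact parameter set. A regular distribution satisfies it on a neighborhood of the maximizer. A single-root distribution satisfies it however large the compact set is taken.

Let $\beta^*$ be the slope at the maximizer. For $\pi=1/2$, the asymptotic variances are

$$v_1=4H(\beta^*),\qquad v_0=4H(0),\qquad v_1^{(\mathrm{cl})}=4\min_\beta B(\beta),\qquad v_0^{(\mathrm{cl})}=4B(0). \tag{2}$$

In order, these belong to mixed-model ANCOVA1, the mixed-model unadjusted estimator (when $T(0)>0$), ANCOVA1 on cluster means, and the unadjusted difference of averaged cluster means. The last two are the usual formulas for i.i.d. units (Tsiatis et al., 2008). For the first two, Wang et al. (2021, proof of Theorem 1) show that the variance is $4/E\{N/(\sigma^2+N\tau^2)\}$ at the root. Lemma 1 below identifies $\sigma^2$ and $\tau^2$ with $S$ and $T$.

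## 3 Theoretical Results on Worst-Case Precision

### 3.1 How much precision can covariate adjustment lose?

**Theorem 1.** *Let $\pi=1/2$, take either model, and put*

$$K=\frac{1+\widetilde n\rho/(1-\rho)}{1-\widetilde n\eta}.$$

*(a) Every regular distribution satisfies $\widetilde n/\nu\le v_1/v_1^{(\mathrm{cl})}\le K$.*

*(b) Fix any distribution of $N$ and any covariate distribution with $x+\eta>0$. Over outcomes for which the joint distribution is regular,*

$$\sup\frac{v_1}{v_1^{(\mathrm{cl})}}=\sup\frac{v_1}{v_0^{(\mathrm{cl})}}=K,\qquad \inf\frac{v_1}{v_1^{(\mathrm{cl})}}=\frac{\widetilde n}{\nu}.$$

*(c) If also $x+\eta<4(\nu-1)(1-\nu\eta)$, both suprema are approached by single-root distributions. In the hierarchical model this covers every $0<\rho<0.8$.*

The possible gain over cluster-level ANCOVA1 is at most the ratio of the arithmetic to the harmonic mean cluster size. The possible loss grows at least linearly in $\widetilde n$ whenever $\rho>0$.

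The two factors in $K$ reflect different sources of loss. The numerator comes from clustering of the covariates. The denominator comes from the negative dependence that a finite source population permits. With independent covariates only the second is present, and the worst case in the unrestricted model is $1/(1-\widetilde n/n)$.

The least favorable outcomes have no treatment effect. With $V_j$ the canonical covariate of largest ICC, they are

$$Y_j(1)=Y_j(0)=V_j-\kappa\overline V+\sqrt\varepsilon\,e_j,\qquad \kappa=\frac{x+h}{x+\eta}, \tag{3}$$

where the $e_j$ are independent standard normal variables and $\varepsilon\downarrow0$. Wang et al. (2021) used an outcome of this form, with $\kappa=1$, to show that some loss is possible.

The mixed-model unadjusted estimator can also serve as the reference.

**Proposition 1.** *In the hierarchical model with $\pi=1/2$, every regular distribution with $T(0)>0$ satisfies*

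$$\frac{v_1}{v_0}\le\frac{\nu}{E\{N/(1+Nx)\}}\le\nu x+\frac{\nu}{\widetilde n}.$$

*For any fixed distributions of $N$ and of the covariates with $x>0$, the supremum of $v_1/v_0$ is at least $\max(D,\nu x)$.*

In particular, under these conditions, adjusting for covariates with $\rho=0$ never loses precision, even when cluster sizes vary.

### 3.2 Does a unique solution of the likelihood equations limit the loss?

The constant $K$ diverges as $\rho\to1$, so regularity alone gives no bound that is uniform over covariates. Random-intercept likelihoods can have several stationary points (Maddala, 1971; Breusch, 1987; Gross et al., 2012). Excluding this possibility changes the answer.

**Theorem 2.** *Take the hierarchical model with $\pi=1/2$, and fix any distribution of $N$.*

*(a) Every single-root distribution satisfies*

$$\frac{v_1}{v_1^{(\mathrm{cl})}}\le\min\left\{(2\nu-1)^{2p},\ 4D^{1-1/\nu}\right\}.$$

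*(b) For every $p\ge1$, over single-root distributions with $p$ covariates,*

$$\sup\frac{v_1}{v_1^{(\mathrm{cl})}}=\sup\frac{v_1}{v_0^{(\mathrm{cl})}}=(2\nu-1)^{2p}.$$

*The suprema are approached by jointly Gaussian outcomes and covariates with no treatment effect.*

*(c) Let $L(D)$ be the supremum of $v_1/v_1^{(\mathrm{cl})}$ over single-root distributions with a given $D>1$ and any number of covariates. Then $\log L(D)/\log D\to1-1/\nu$ as $D\to\infty$. If $N$ is constant, then $D^{1-1/\nu}\le L(D)\le4D^{1-1/\nu}$.*

The constant in (b) depends on the cluster size distribution only through its mean. For clusters of size two it is $9^p$. Hence no bound in terms of cluster sizes alone can hold, even under the strongest reading of the uniqueness condition.

The proof reduces the likelihood equations to one equation in a scalar $t$. Uniqueness fixes the sign of that equation beyond its zero, which limits how fast a certain rational function of $t$ can decay. That function is a product of $p$ factors, and each contributes at most $(2\nu-1)^2$ to the variance ratio. All factors approach this value together when the numbers $x_k$ lie on widely separated scales. These examples have covariate ICCs near one, so Theorem 1 is the relevant bound for moderate ICCs.

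### 3.3 How much of the loss is due to the random intercept?

Now let $N=\widetilde n$ be constant. We consider either ANCOVA1 with $\pi=1/2$, or ANCOVA2 with any $\pi$. The latter adds interactions between treatment and the covariates centered at their sample mean, and regularity then refers to its own likelihood. Let $v$, $v^{(\mathrm{ols})}$ and $v^{(\mathrm{cl})}$ be the asymptotic variances of the mixed-model, individual-level least-squares and cluster-level versions. Define

$$C(r)=1+\frac{(\widetilde n-1)^2}{\widetilde n}\,r(1-r).$$

**Theorem 3.** *Take the hierarchical model in the setting just described.*

*(a) Every regular distribution satisfies*

$$\frac{v}{v^{(\mathrm{cl})}}\le D,\qquad \frac{v}{v^{(\mathrm{ols})}}\le\frac{D}{C(\rho)},\qquad \frac{v^{(\mathrm{ols})}}{v^{(\mathrm{cl})}}\le\max_kC(\rho_k).$$

*For any fixed covariate distribution with $\rho>0$, each bound is the exact supremum over outcomes. Moreover, $D/C(\rho)\le(1-\rho)^{-2}$.*

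*(b) Fit the same fixed effects by generalized least squares, with an exchangeable working correlation that converges in probability to a constant in $[0,1)$. The constant may depend on the distribution. For any fixed covariate distribution with $\rho>0$, the worst-case variance ratio against the unadjusted estimator is at least $\max_kC(\rho_k)$.*

Wang et al. (2021, Section 4.2) argued informally that the random intercept matters little because ICCs are usually small. Part (a) proves a version of this statement, uniformly in $\widetilde n$ and $p$, in terms of the ICC of the covariates. Part (b) shows that changing the estimator of the working correlation cannot restore a no-harm guarantee. The least-squares bound is of Kantorovich type (Horn and Johnson, 2013), and $C(1/2)=(\widetilde n+1)^2/(4\widetilde n)$ is the classical Kantorovich constant.

### 3.4 Extension to cluster-level covariates

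Theorems 1(a) and 2(a) remain valid if the model also includes cluster-level covariates $G$ with nonsingular variance. Then $p$ counts only the individual-level covariates, and $\rho$ is computed after replacing $X_j$ by its residual from linear projection on $G$.

Indeed, this replacement only reparametrizes the model. Afterwards the coefficient $g$ of $G$ does not enter $S$. It enters $T$ only through the additive term $(g-g_0)^\top\operatorname{Var}(G)(g-g_0)$, where $g_0$ is the coefficient from projecting $\{Y_j(1)+Y_j(0)\}/2$ on $G$. Every root has $g=g_0$, as does the minimizer of $B$. The theorems therefore apply to the outcomes $Y_j(a)-g_0^\top G$.

## 4 Numerical Illustration

Table 1 evaluates the bounds of Theorem 3 for one covariate.

**Table 1.** Exact worst-case variance ratios in the hierarchical model with equal cluster sizes.

| $\widetilde n$ | Covariate ICC | Mixed-model / cluster-level | Individual-level / cluster-level | Mixed-model / individual-level |
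|---|---|---|---|---|
| 20 | 0.01 | 1.20 | 1.18 | 1.02 |
| 20 | 0.05 | 2.05 | 1.86 | 1.11 |
| 20 | 0.20 | 6.00 | 3.89 | 1.54 |
| 100 | 0.01 | 2.01 | 1.97 | 1.02 |
| 100 | 0.05 | 6.26 | 5.66 | 1.11 |
| 100 | 0.20 | 26.00 | 16.68 | 1.56 |

Large losses do not require the limit $\varepsilon\downarrow0$. Take $\widetilde n=100$, $\rho=0.05$ and $\varepsilon=1$ in (3). The covariate explains half of the within-cluster variance, and the outcome ICC is about $0.001$. By (7) below, $B(0)=0.0219$, while $B=0.0773$ at the least-squares slope $0.9405$. Every estimator in Theorem 3(b) then has more than $3.5$ times the variance of the unadjusted estimator.

## 5 Discussion

The constant in Theorem 1 can be estimated before any outcome is observed, from the cluster sizes and a one-way multivariate analysis of variance of the covariates. If it is near one, mixed-model ANCOVA1 cannot lose much to cluster-level ANCOVA1. If it is large, a small outcome ICC offers no protection. A known remedy is to add the cluster means of the covariates to the model, which for equal cluster sizes reproduces the cluster-level estimator (Mundlak, 1978).

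Our results are asymptotic and describe worst cases, not typical trials. They do not cover informative cluster sizes or ANCOVA1 under unequal allocation. Theorems 2 and 3 are proved only in the hierarchical model. For unequal cluster sizes, Proposition 1 determines the worst case against the mixed-model unadjusted estimator only to within an additive $\nu/\widetilde n$.

---

# Supplementary Material

Section A studies the population likelihood equations. Section B proves the results of Section 3.

## A The population likelihood equations

Take $\pi=1/2$. For $t\ge0$, let $\beta(t)$ minimize the strictly convex quadratic $S+tB$, and let $\varphi(t)$ be the minimum. Then $\varphi'(t)=B(\beta(t))$. Where $T(\beta(t))\ge0$, define

$$F(t)=\nu tH(\beta(t))-\varphi(t).$$

Put $t_0=1/(1-h)$. For balanced data, reduction to a scalar equation goes back to Maddala (1971) and Breusch (1987). Lemma 1 gives a population version for unequal cluster sizes.

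**Lemma 1.** *The roots correspond one-to-one to the values $t>0$ with $T(\beta(t))\ge0$ and $F(t)=0$. The root for $t$ has slope $\beta(t)$, $\sigma^2=S(\beta(t))$ and $\tau^2=T(\beta(t))$. Wherever $T(\beta(t))\ge0$,*

$$F(t)\ge t\{(\nu-1)T+(1-h)S\}-S, \tag{4}$$

*with the right side evaluated at $\beta(t)$. In particular, $F(t)>0$ there if $t>t_0$.*

*Proof.* Let $m_a=E\{Y_j(a)-\beta^\top X_j\}-\beta_0-a\beta_A$. Split the residuals into their cluster mean and the deviations from it. Up to a constant, minus twice the expected log-likelihood is

$$\Lambda=(\nu-1)\left(\log\sigma^2+\frac S{\sigma^2}\right)+E\left\{\log(\sigma^2+N\tau^2)+\frac{S+NT+N(m_0^2+m_1^2)/2}{\sigma^2+N\tau^2}\right\}. \tag{5}$$

The equations for $(\beta_0,\beta_A)$ say that $m_0=m_1=0$. Given this, the derivative in $(\sigma^2,\tau^2)$ along the direction $(\sigma^2-S,\tau^2-T)$ is

$$(\nu-1)\frac{(\sigma^2-S)^2}{\sigma^4}+E\left[\frac{\{\sigma^2-S+N(\tau^2-T)\}^2}{(\sigma^2+N\tau^2)^2}\right].$$

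It vanishes only at $(\sigma^2,\tau^2)=(S,T)$, where both partial derivatives are zero.

The equation for $\beta$ is then $a\nabla S+\nabla T/H=0$, with $a=(\nu-1)/S+E\{1/(S+NT)\}$. Since $aS+T/H=\nu$, multiplying by $HS$ turns it into

$$(\nu H-B)\nabla S+S\nabla B=0 .$$

By (1), $\nu H-B\ge(\nu-1)T+(1-h)S>0$. So the equation holds exactly when $\beta=\beta(t)$ with $t=S/(\nu H-B)$. This value of $t$ is determined by $\beta$. Since $F(t)=t(\nu H-B)-S$, both the correspondence and (4) follow. ∎

**Lemma 2.** *For $0<t\le t_0$, $\eta<k\le1$ and every $\beta$,*

$$(T+kS)(\beta(t))\le\frac{k+x}{k-\eta}\,(T+kS)(\beta).$$

*Proof.* Put $\widetilde T=T+\eta S$, $\widetilde x=x+\eta$ and $\widetilde k=k-\eta$, so that $T+kS=\widetilde T+\widetilde kS$. A subscript $t$ denotes evaluation at $\beta(t)$, and no subscript denotes evaluation at $\beta$. The slope $\beta(t)$ minimizes $S+s\widetilde T$, where

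$$1/s=1/t+h-\eta\ge1-\eta\ge\widetilde k.$$

Let $\delta=\beta-\beta(t)$ and $q=\delta^\top\Omega_w\delta$. Then $0\le\delta^\top(\Omega_b+\eta\Omega_w)\delta\le\widetilde xq$. Expanding the quadratic about its minimizer gives

$$S+s\widetilde T\ge S_t+s\widetilde T_t+q. \tag{6}$$

If $\widetilde T_t\le\widetilde T$, then (6) and $s\widetilde k\le1$ give $\widetilde k(S_t-S)\le\widetilde T-\widetilde T_t$. The claim then holds with constant one.

If $\widetilde T_t>\widetilde T$, then (6) gives $S_t+q\le S$. Since $\Sigma_b+\eta\Sigma_w$ is positive semidefinite, the triangle and Cauchy–Schwarz inequalities give

$$\widetilde T_t\le\left(\widetilde T^{1/2}+(\widetilde xq)^{1/2}\right)^2\le(1+\widetilde x/\widetilde k)(\widetilde T+\widetilde kq).$$

Add $\widetilde kS_t$ and use $S_t+q\le S$. The claim follows because $1+\widetilde x/\widetilde k=(k+x)/(k-\eta)$. ∎

The next lemma verifies the regularity conditions for our examples. A superscript $\circ$ denotes a quantity computed for a noiseless outcome $Y^\circ$, which need not satisfy Assumption 3. Inequalities (1) and (4) still hold for it, by continuity.

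**Lemma 3.** *Let $\Omega_w$ be positive definite, and suppose that $S^\circ(\beta_w)=0$ and $T^\circ(\beta_w)>0$ for some $\beta_w$. Let $Y_j(1)=Y_j(0)=Y_j^\circ+\sqrt\varepsilon e_j$, with independent standard normal noise.*

*(a) The distribution is regular for all small $\varepsilon>0$. As $\varepsilon\downarrow0$, $\beta^*\to\beta_w$ and $v_1\to4T^\circ(\beta_w)$.*

*(b) If $F^\circ(t)>0$ for all $t\in(0,t_0]$ with $T^\circ(\beta(t))\ge0$, the distribution is single-root for all small $\varepsilon>0$.*

*Proof.* We have $S=S^\circ+\varepsilon$ and $T=T^\circ$. The path $\beta(t)$ is smooth, does not depend on $\varepsilon$, and starts at $\beta_w$. The function $F_\varepsilon(t)$ is smooth near $(\varepsilon,t)=(0,0)$, with

$$F_\varepsilon(0)=-\varepsilon,\qquad F_0'(0)=(\nu-1)T^\circ(\beta_w)>0.$$

So for some $\delta>0$ and all small $\varepsilon$, it has exactly one zero $t_\varepsilon$ in $(0,\delta]$, and $t_\varepsilon=O(\varepsilon)$. Choose a closed ball $\mathcal B$ about $\beta_w$ on which $T>0$ and $S/(\nu H-B)<\delta$ for all small $\varepsilon$. By Lemma 1, the only root with slope in $\mathcal B$ is the one for $t_\varepsilon$.

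Since $S+NT\ge0$, (5) gives $\Lambda\ge\nu\log\sigma^2+(\nu-1)S^\circ/\sigma^2$. Outside the interior of $\mathcal B$, $S^\circ$ is bounded away from zero, so $\Lambda$ is bounded below uniformly in $\varepsilon$. For $\beta\in\mathcal B$, the minimum of $\Lambda$ over the other parameters is $\nu+f_\varepsilon(\beta)$, where

$$f_\varepsilon=(\nu-1)\log S+E\log(S+NT).$$

Now $f_\varepsilon(\beta_w)\to-\infty$. For small $\varepsilon$, the global minimum of $\Lambda$ is therefore attained, and only with slope in the interior of $\mathcal B$. Any minimizer is then a root, so it is the root for $t_\varepsilon$.

At this root, $\nabla S=O(\varepsilon)$ and $S=\varepsilon+O(\varepsilon^2)$. Hence $\nabla^2f_\varepsilon=2(\nu-1)\Omega_w/S+O(1)$ is positive definite. The Hessian block of $\Lambda$ for $(\beta_0,\beta_A,\sigma^2,\tau^2)$ is positive definite by (5), and its Schur complement is $\nabla^2f_\varepsilon$. This proves regularity. Finally, $H(\beta^*)\to T^\circ(\beta_w)$ because $S(\beta^*)\to0$.

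For (b), suppose a second root exists along a sequence $\varepsilon\to0$. Its value of $t$ lies in the compact set $\{t\in[\delta,t_0]:T^\circ(\beta(t))\ge0\}$. Any limit point is a zero of $F^\circ$, a contradiction. ∎

## B Proofs

### B.1 Proof of Theorem 1

(a) By Lemma 1, $\beta^*=\beta(t)$ for some $t\in(0,t_0]$. Inequality (1) and Lemma 2 with $k=h$ give $H(\beta^*)\le B(\beta^*)\le K\min B$. Also $\nu h\ge1$, so (1) gives $H(\beta^*)\ge B(\beta^*)/(\nu h)\ge\min B/(\nu h)$. Now use (2).

(b) Let $V_j=u^\top X_j$ be the canonical covariate of largest ICC. Write $\widetilde x=x+\eta$ and $\widetilde h=h-\eta$. In (3), $Y_j^\circ=V_j-\kappa\overline V$, with $\kappa-1=\widetilde h/\widetilde x$ and $\operatorname{Var}(\overline V)=\widetilde x$. At the slope $gu$,

$$S^\circ=(1-g)^2,\qquad T^\circ+\eta S^\circ=\widetilde x(g+\kappa-1)^2,\qquad B^\circ=(x+h)\left(\frac{\widetilde h}{\widetilde x}+g^2\right). \tag{7}$$

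Lemma 3(a) applies with $\beta_w=u$. It gives $v_1\to4(x+h)^2/\widetilde x$, while $v_0^{(\mathrm{cl})}\to4(x+h)\widetilde h/\widetilde x$. The ratio tends to $(x+h)/\widetilde h=K$. Since $v_1^{(\mathrm{cl})}\le v_0^{(\mathrm{cl})}$, part (a) shows that both suprema equal $K$.

For the infimum, take $Y_j(1)=Y_j(0)=\gamma+e_j$, with $\gamma\sim N(0,\varepsilon)$, the $e_j$ and the covariates all independent. The working model is correct, so the distribution is regular with $\beta^*=0$. As $\varepsilon\downarrow0$, $v_1\to4/\nu$ and $v_1^{(\mathrm{cl})}\to4h$.

(c) In (3), the other canonical covariates have zero within-cluster and between-cluster covariance with both $V_j$ and $Y_j^\circ$. Hence $\beta(t)=gu$, and (7) gives $g=1/\{1+t(x+h)\}$. Put $y=(g+\kappa-1)/(1-g)$. Then

$$1/t=\widetilde xy-\widetilde h,\qquad T^\circ/S^\circ=\widetilde xy^2-\eta.$$

Where $T^\circ\ge0$, (4) yields

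$$\frac{F^\circ(t)}{tS^\circ}\ge(\nu-1)\widetilde xy^2-\widetilde xy+1-\nu\eta .$$

This quadratic is positive for all $y$ if $\widetilde x<4(\nu-1)(1-\nu\eta)$. Lemma 3(b) completes the proof. ∎

### B.2 Proof of Proposition 1

Write $S_0=S(0)$ and $T_0=T(0)$. Applying Lemma 2 with $k=1/N$ for each value of $N$ gives the first inequality in

$$\frac1{H(\beta^*)}\ge E\left\{\frac{N}{(1+Nx)(S_0+NT_0)}\right\}\ge\frac1\nu E\left(\frac N{1+Nx}\right)\frac1{H(0)} .$$

The second holds because $1/(1+Nx)$ and $1/(S_0+NT_0)$ are both nonincreasing in $N$. They are therefore nonnegatively correlated under the size-biased distribution of $N$. Jensen's inequality gives $1/E\{N/(1+Nx)\}\le x+h$, which completes the upper bounds.

In (3), $T(0)>0$ and $v_0\le v_0^{(\mathrm{cl})}$, so the supremum is at least $D$. Now use (3) with an arbitrary $\kappa>1$, and let $\varepsilon\downarrow0$ and then $\kappa\downarrow1$. Lemma 3(a) gives $v_1\to4x$, while $v_0\to4/\nu$. So the supremum is also at least $\nu x$. ∎

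### B.3 Proof of Theorem 2(a)

Let $\mu_0\le\dots\le\mu_p$ be the eigenvalues of $\Sigma_w$ relative to the positive definite matrix $\Sigma_b+h\Sigma_w$. Let $\lambda_1\le\dots\le\lambda_p$ be those of $\Omega_w$ relative to $\Omega_b+h\Omega_w$. Cauchy's interlacing theorem and $\Sigma_b\succeq0$ give

$$0<\mu_0\le\lambda_1\le\mu_1\le\dots\le\lambda_p\le\mu_p\le1/h .$$

Also $\lambda_1=1/(x+h)$, so $\mu_p\le D\lambda_1$.

The minimum $\varphi(t)$ is a Schur complement, hence a ratio of determinants. With $b=\min B$, this gives

$$\varphi(t)=b\,(t+\mu_0)P(t),\qquad P(t)=\prod_{j=1}^p\frac{t+\mu_j}{t+\lambda_j}. \tag{8}$$

Define

$$d_j(t)=\frac t{t+\lambda_j}-\frac t{t+\mu_j}\ge0,\qquad d(t)=\sum_{j=1}^pd_j(t)=-\frac{tP'(t)}{P(t)}.$$

In the hierarchical model $T\ge0$ everywhere, so every zero of $F$ gives a root. Thus $F$ has a single zero $t^*$. It is continuous and positive beyond $t_0$, so $F\ge0$ on $[t^*,\infty)$. Since $H\le B=\varphi'$ along the path,

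$$\frac t{t+\mu_0}-d(t)=\frac{t\varphi'(t)}{\varphi(t)}\ge\frac1\nu\qquad(t\ge t^*).$$

In particular $t^*+\mu_0\le\nu t^*$, and

$$d(t)\le1-1/\nu\qquad(t\ge t^*). \tag{9}$$

Using $F(t^*)=0$ and (8), we obtain

$$\frac{v_1}{v_1^{(\mathrm{cl})}}=\frac{\varphi(t^*)}{\nu t^*b}\le P(t^*).$$

*First bound.* We show that each factor of $P(t^*)$ is at most $(2\nu-1)^2$. Let $R=\mu_j/\lambda_j$. The function $d_j$ has maximum $(\sqrt R-1)/(\sqrt R+1)$, attained at $\sqrt{\lambda_j\mu_j}$.

If $t^*\le\sqrt{\lambda_j\mu_j}$, then (9) applies at that point and gives $\sqrt R\le2\nu-1$. The factor is at most $R$.

Otherwise, put $y=t^*/(t^*+\lambda_j)$ and $z=t^*/(t^*+\mu_j)$. The inequality $t^{*2}>\lambda_j\mu_j$ is equivalent to $y+z>1$. So (9) gives $(y-z)/(y+z)\le1-1/\nu$, and the factor $y/z$ is at most $2\nu-1$.

*Second bound.* We have $\log P(t^*)=\int_{t^*}^\infty d(t)\,dt/t$. By interlacing,

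$$d(t)\le\frac t{t+\lambda_1}-\frac t{t+D\lambda_1}.$$

Hence the parts of the integral below $\lambda_1$ and above $D\lambda_1$ are each at most $\log2$. By (9), the remaining part is at most $(1-1/\nu)\log D$. ∎

### B.4 Proof of Theorem 2(b) and (c)

We first construct a distribution with prescribed eigenvalues.

**Lemma 4.** *Let $0<\lambda_1<\mu_1<\dots<\lambda_p<\mu_p\le1/h$, and define $P$ and $d$ as above. Suppose that*

$$\nu\{1-\sup_td(t)\}\{1-(h-1/\nu)\mu_p\}>1. \tag{10}$$

*Then there is a sequence of Gaussian single-root distributions in the hierarchical model, with no treatment effect, $D=1/(h\lambda_1)$ and $v_0^{(\mathrm{cl})}=v_1^{(\mathrm{cl})}$, along which $v_1/v_1^{(\mathrm{cl})}\to\prod_j\mu_j/\lambda_j$.*

*Proof.* Expand $P(t)=1+\sum_jc_j/(t+\lambda_j)$. Strict interlacing gives

$$c_j=(\mu_j-\lambda_j)\prod_{k\ne j}\frac{\mu_k-\lambda_j}{\lambda_k-\lambda_j}>0 .$$

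Put $a_j=(c_j/\lambda_j)^{1/2}$. Let $\Sigma_w^\circ$ be the positive semidefinite matrix for which $S^\circ(\beta)=\sum_j\lambda_j(\beta_j-a_j)^2$. Let $\Sigma_b^\circ=I-h\Sigma_w^\circ$, so that $B^\circ(\beta)=1+\|\beta\|^2$.

Minimizing coordinatewise gives $\varphi^\circ(t)=tP(t)$. Hence $\det(\Sigma_w^\circ+tI)=t\prod_j(t+\mu_j)$, and the eigenvalues of $\Sigma_w^\circ$ are $0,\mu_1,\dots,\mu_p$. It follows that $\Sigma_b^\circ\succeq0$ and $S^\circ\le\mu_pB^\circ$. We may therefore generate $(Y_j^\circ,X_j^\top)^\top=U+E_j$, with independent $U\sim N(0,\Sigma_b^\circ)$ and $E_j\sim N(0,\Sigma_w^\circ)$. These covariates have $x+h=1/\lambda_1$, so $D=1/(h\lambda_1)$.

By (1), $H^\circ\ge B^\circ\{1-(h-1/\nu)\mu_p\}$. Along the path, $tB^\circ/\varphi^\circ=1-d(t)$. So (10) gives $F^\circ(t)>0$ for all $t>0$. Both parts of Lemma 3 apply, with $\beta_w=(a_1,\dots,a_p)^\top$ and

$$T^\circ(\beta_w)=1+\sum_ja_j^2=P(0)=\prod_j\mu_j/\lambda_j.$$

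Finally, $v_0^{(\mathrm{cl})}=v_1^{(\mathrm{cl})}=4(1+h\varepsilon)$. ∎

*Proof of (b).* Fix $1<R<(2\nu-1)^2$. Take $\lambda_j=\zeta M^{j-1}$ and $\mu_j=R\lambda_j$, with $M>R$ and $\zeta>0$. Then $d_j(t)=d_1(t/M^{j-1})$, and $d_1$ vanishes at zero and at infinity. Each $t$ is within a factor $M^{1/3}$ of at most one $\lambda_j$. So as $M\to\infty$,

$$\sup_td(t)\to\frac{\sqrt R-1}{\sqrt R+1}<1-\frac1\nu .$$

This supremum does not depend on $\zeta$. Choosing $M$ large and then $\zeta$ small secures both (10) and $\mu_p\le1/h$. Lemma 4 gives ratios tending to $R^p$. Let $R\uparrow(2\nu-1)^2$, and use (a) for the upper bound.

*Proof of (c).* Fix $0<\theta<1-1/\nu$. Choose $\zeta\in(0,1]$ with

$$\nu(1-\theta)\{1-\zeta(1-\widetilde n/\nu)\}>1.$$

If $N$ is constant, take $\zeta=1$. For $D>1/\zeta$, put $\ell=\log(\zeta D)$ and

$$\lambda_j=\frac{e^{(j-1)\ell/p}}{hD},\qquad \mu_j=e^{\theta\ell/p}\lambda_j .$$

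These numbers interlace strictly, and $\mu_p<\zeta/h$. With $\omega(y)=e^y/(1+e^y)^2$ the logistic density,

$$d_j(t)=\int_{\log\lambda_j}^{\log\mu_j}\omega(y-\log t)\,dy .$$

The range of integration is the first fraction $\theta$ of an interval of length $\ell/p$, and these $p$ intervals do not overlap. Because $|(\log\omega)'|\le1$, the integrand varies by a factor of at most $e^{\ell/p}$ on each interval. Thus $\sup_td(t)\le\theta e^{\ell/p}$, and (10) holds for large $p$.

Lemma 4 now gives $L(D)\ge(\zeta D)^\theta$. Since $\theta$ can be arbitrarily close to $1-1/\nu$, both claims follow from this bound and (a). ∎

### B.5 Proof of Theorem 3

*A common variance formula.* This step restates calculations in Section B of the supplement to Wang et al. (2021). Let $\overline Y^o$ and $\overline X^o$ be the observed cluster means. With equal cluster sizes, each estimator is the between-arm difference in averages of $\overline Y^o-\widehat g^\top\overline X^o$. For ANCOVA1, $\widehat g$ is the fitted slope. For ANCOVA2, it combines the treated and control slopes with weights $1-\widehat\pi$ and $\widehat\pi$, where $\widehat\pi$ is the treated fraction.

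Let $Y^\dagger=(1-\pi)Y(1)+\pi Y(0)$, and let a dagger denote quantities computed with $Y^\dagger$ as the outcome in both arms. If $\widehat g\to g$ in probability, the asymptotic variance is

$$\frac{\operatorname{Var}\{\overline Y^o(1)-g^\top\overline X^o\}}{\pi}+\frac{\operatorname{Var}\{\overline Y^o(0)-g^\top\overline X^o\}}{1-\pi}=\frac{B^\dagger(g)}{\pi(1-\pi)}+\operatorname{Var}\{\overline Y^o(1)-\overline Y^o(0)\}. \tag{11}$$

Generalized least squares with limiting working variances $(\sigma^2,\tau^2)$ weights $S$ and $B$ by $(\widetilde n-1)/\sigma^2$ and $\widetilde n/(\sigma^2+\widetilde n\tau^2)$. For fixed weights its limiting slope is linear in the outcome. In both of our cases this gives

$$g=\beta^\dagger(t),\qquad t=\frac{t_0\sigma^2}{\sigma^2+\widetilde n\tau^2}\in(0,t_0].$$

Ordinary least squares has $t=t_0$. The cluster-level estimator has $t=\infty$, meaning that its limiting slope minimizes $B^\dagger$.

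*Upper bounds.* Let $b=\min B^\dagger$. If $b=0$, then $S^\dagger$ and $T^\dagger$ vanish at the same slope, and all the variances coincide. Suppose $b>0$. Use as coordinates the variable $\{Y^\dagger-\beta^\dagger(\infty)^\top X\}/\sqrt b$ and the scaled canonical covariates $u_k^\top X/\sqrt{x_k+h}$.

In these coordinates $\Sigma_b^\dagger+h\Sigma_w^\dagger=I$, so $Q=h\Sigma_w^\dagger$ satisfies $0\preceq Q\preceq I$. Its covariate block is $\operatorname{diag}(q_k)$, where $q_k=1/D_k$ and $D_k=1+\widetilde nx_k$. Let $w$ be its off-diagonal column. The covariate block of $Q-Q^2\succeq0$ is $\operatorname{diag}\{q_k(1-q_k)\}-ww^\top$. Hence $w_k=z_k\{q_k(1-q_k)\}^{1/2}$ for some $z$ with $\sum_kz_k^2\le1$.

The minimizing coefficients at $t$ are $w_k/(q_k+ht)$, so

$$\frac{B^\dagger(\beta^\dagger(t))}{b}=1+\sum_{k=1}^pz_k^2\,\frac{D_k-1}{(1+htD_k)^2}. \tag{12}$$

This is nonincreasing in $t$. At $t=0$ it is a convex combination of $1,D_1,\dots,D_p$. Since $1/(1+ht_0D_k)=(1-h)(1-\rho_k)$, at $t=t_0$ it is the same convex combination of $1,C(\rho_1),\dots,C(\rho_p)$.

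The last term of (11) is common to all estimators and only moves ratios toward one. The three ratios are therefore at most $D$, $\max_kD_k/C(\rho_k)$ and $\max_kC(\rho_k)$. The middle maximum equals $D/C(\rho)$, because

$$\frac{C(\rho_k)}{D_k}=1-\left(1-\frac1{D_k}\right)\left\{1-(1-h)^2(1-\rho_k)^2\right\}$$

is at most one and decreases in $\rho_k$. Finally,

$$C(\rho)-D(1-\rho)^2=\rho-(1-h)\rho(1-\rho)\ge0.$$

*Sharpness and part (b).* Use (3) with any canonical covariate that has $\rho_k>0$, replacing $x$ by $x_k$. The distribution is regular for ANCOVA1 by Lemma 3(a).

For ANCOVA2, the two arms have the same distribution. After the intercepts are minimized out, its criterion is that of ANCOVA1 at the $\pi$-weighted mean of the two slopes, plus a positive definite quadratic form in their difference. So the distribution is also regular for ANCOVA2, and both slopes equal $\beta^*$.

By (7), the cluster-level slope is zero, so $v^{(\mathrm{cl})}$ equals the unadjusted variance. The last term of (11) vanishes. As $\varepsilon\downarrow0$, the mixed-model slope tends to $u_k$, while the least-squares slope is $(1-h)(1-\rho_k)u_k$. Substituting these into (7) gives

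$$v/v^{(\mathrm{cl})}\to D_k,\qquad v^{(\mathrm{ols})}/v^{(\mathrm{cl})}\to C(\rho_k).$$

Choosing $k$ to maximize each bound proves sharpness. Every estimator in (b) has $t\le t_0$, so by (12) its variance is at least $v^{(\mathrm{ols})}$. The same examples therefore prove (b). ∎
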